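\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theo}{Theorem}
\newcommand{\bm}[1]{\boldsymbol{#1}}
\newcommand{\beps}{\bm{\varepsilon}}
\newcommand{\bet}{\bm{\eta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\f}{\bm{f}}
\newcommand{\C}{\bm{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\title{\bf Partial Correlation Graphs of Weakly Separable Functional Time Series:
A Proof by Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the graph theorem of Tan,
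Liang, Guan and Huang for stationary multivariate functional time series. The theorem
assumes summable autocovariances and a continuous spectral density kernel that is
dynamically weakly separable with nonsingular eigen-matrices. It expresses the partial
spectral density through the inverse eigen-matrices, and identifies missing edges with
their common zeros. We obtain the regression residuals from Landweber's iteration, under
which every spectrum is a polynomial in the eigen-matrices. The theorem then follows from
Parseval's identity, one matrix limit and Dini's theorem. No spectral representation,
principal component scores or inverse operators are needed. The argument also shows that
the partial spectral density is continuous, so the conclusion holds at every frequency.
For measurable eigenfunctions, we add a brief derivation of the accompanying optimal
Karhunen--Lo\`eve expansion.
\end{abstract}

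\noindent{\it Keywords:} Functional time series, graphical model, Landweber iteration,
partial spectral density, weak separability

\section{Introduction}

Partial correlation graphs record which components of a random system remain correlated
once the linear effect of the other components is removed. For a stationary vector time
series with a nonsingular spectral density matrix, the missing edges are the entries of
the inverse matrix that vanish identically \citep{dahlhaus2000}. The usual derivation
computes the transfer function of the best linear predictor and then the spectrum of its
residual \citep[Theorem 8.3.1]{brillinger2001}. \citet{fasen2025} carry this out in
continuous time by stochastic integration against the random spectral measure, and obtain
the partial spectrum at almost every frequency.

When the components are random curves, covariance operators are compact and have no
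bounded inverse. Gaussian conditional covariances can still be described by shorted
operators \citep{owhadi2015}, and a precision operator can be defined under further
assumptions \citep{waghmare2023}. \citet{zapata2022} instead assumed partial
separability, which splits a multivariate Gaussian process into independent score vectors
and reduces its graph to a sequence of finite-dimensional graphs.

\citet{tan2024} brought these two lines together for multivariate functional time series
(MFTS). Their dynamic weak separability condition splits the spectral density kernel into
$p\times p$ eigen-matrices at each frequency. Their Theorem 1 states that, when these
matrices are nonsingular, their inverses determine the partial spectral density and the
graph. This is the result on which their graphical version of dynamic functional principal
component analysis \citep[DFPCA;][]{hormann2015} rests.

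Either of the established routes requires additional work in this setting. The regression
transfer function involves the inverse of a compact operator, so it has to be truncated
and a limit has to be justified. A reduction to scores needs measurable eigenfunctions, a
theory of square-summable filters and a dynamic Karhunen--Lo\`eve (KL) expansion, and it
still leaves the vector theorem to be applied. Moreover, both routes identify spectra only
almost everywhere. The theorem concerns every frequency, although the individual
eigen-matrices and eigenfunctions need not be continuous in the frequency.

In this article, we avoid these steps by never solving the regression equations. We
approach the residual by the classical iteration of \citet{landweber1951}, that is, by
gradient descent on the prediction error. Each step multiplies the eigen-matrix $\bet$ on
the right by $I-2\pi P\bet$, where $P$ selects the conditioning coordinates. The
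infinite-dimensional regression thus becomes the limit of the powers of a $p\times p$
matrix.

Our contributions are as follows. First, we prove Theorem 1 of \citet{tan2024} under its
original assumptions, recalled in Section~\ref{frame}, without using any of their lemmas
or the corresponding theorem for vector series. Second, the same argument shows that the
partial spectral density is jointly continuous. It does not require the eigenfunctions to
be complete, or measurable in the frequency. Finally, for measurable eigenfunctions, we
derive their results on scores and optimal reconstruction from one covariance identity.
This last part follows the standard reasoning of \citet{brillinger2001} and
\citet{hormann2015}, and is independent of the graph theorem. The only earlier proof of
the graph theorem that we know of is in the supplement to \citet{tan2024}, which we were
unable to consult. Our comparison is therefore with the two routes described above, and
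not a line-by-line comparison with that supplement.

Section~\ref{frame} gives the setting and the results, and Section~\ref{disc} contains a
discussion. Complete proofs are in Appendix~\ref{proofs}.

\section{Graphical Models and DFPCA under Weak Separability}\label{frame}

We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix,
$\|\cdot\|$ for the associated $L^2$-norm of a function or kernel, and
$\langle a,b\rangle=\int_0^1a(t)^*b(t)\dd t$. Here $(\cdot)^*$ is the conjugate transpose,
and $\ii$ is the imaginary unit. Inequalities between Hermitian matrices or operators
refer to non-negative definiteness. Integrals in $\theta$ are over $[-\pi,\pi]$, and those
in $t,s,u$ are over $[0,1]$.

Let $\beps_j(t)=(\varepsilon_{1j}(t),\dots,\varepsilon_{pj}(t))^T\in\mathbb{R}^p$,
$j\in\Z$, $t\in[0,1]$, be a zero-mean weakly stationary MFTS with
$\E\|\beps_j\|^2<\infty$, and let $V=\{1,\dots,p\}$. Following \citet{tan2024}, we assume
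throughout that the autocovariances $\C_g(t,s)=\E\beps_{j+g}(t)\beps_j(s)^T$ satisfy
$\sum_g\|\C_g\|<\infty$, and that the spectral density kernel $\f$, given by
\begin{equation}\label{ft}
\f(t,s|\theta)=\frac1{2\pi}\sum_{g\in\Z}\C_g(t,s)e^{\ii g\theta},\qquad
\C_g(t,s)=\int\f(t,s|\theta)e^{-\ii g\theta}\dd\theta,
\end{equation}
is jointly continuous on $[0,1]^2\times[-\pi,\pi]$.

\subsection{Dynamic Weak Separability}

The kernel $\f$ is dynamically weakly separable if, for all $t,s$ and $\theta$,
\begin{equation}\label{ws}
\f(t,s|\theta)=\sum_{k=1}^\infty\bet_k(\theta)\,
\overline{\psi_k(t|\theta)}\,\psi_k(s|\theta),
\end{equation}
where the $\psi_k(\cdot|\theta)$ are orthonormal in $L^2([0,1],\mathbb{C})$, and the
eigen-matrices $\bet_k(\theta)\ge0$ are ordered so that
$\nu_k(\theta):=\tr\bet_k(\theta)$ is non-increasing in $k$. It suffices to assume
\eqref{ws} in $L^2$ for each $\theta$, since Mercer's theorem for the kernel $\tr\f$ then
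gives the pointwise form. Setting $s=t$ yields
\begin{equation}\label{diag}
\sum_k\nu_k(\theta)|\psi_k(t|\theta)|^2=\tr\f(t,t|\theta)<\infty,
\end{equation}
and integrating in $t$ shows that $\sum_k\nu_k(\theta)$ is bounded in $\theta$.

\subsection{Graphical Model for MFTS}

Fix $i_1\ne i_2$ and put $B=V\setminus\{i_1,i_2\}$. A linear predictor based on the
components in $B$ is a random function
\begin{equation}\label{pred}
t\mapsto\sum_{l\in\Z}\sum_{b\in B}\int a_{bl}(t,u)\varepsilon_{bl}(u)\dd u,
\qquad \sum_{b,l}\|a_{bl}\|^2<\infty,
\end{equation}
with real kernels $a_{bl}$. The residual $\varepsilon^{\rm r}_{ij}$ is $\varepsilon_{ij}$
minus its best approximation from the closure of these predictors, in the norm
$(\E\|\cdot\|^2)^{1/2}$. We take its mean-square continuous version in $t$.

The partial correlation graph $(V,E)$ has $(i_1,i_2)\notin E$ exactly when the
cross-covariances
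$C_{i_1,i_2|\cdot,g}(t,s)=\E\varepsilon^{\rm r}_{i_1(j+g)}(t)\varepsilon^{\rm r}_{i_2j}(s)$
vanish for all $g,t,s$. The partial spectral density $f_{i_1,i_2|\cdot}$ is related to
these cross-covariances as $\f$ is to $\C_g$ in \eqref{ft}. Fourier coefficients determine
a function only almost everywhere, so we use the continuous version, which is unique when
it exists.

\begin{theo}\label{main}
Assume the conditions around \eqref{ft} and the dynamic weak separability \eqref{ws}.
Suppose that every $\bet_k(\theta)$ is nonsingular, with inverse $\bPhi_k(\theta)$. For
$i_1\neq i_2$, the partial spectral density exists and is jointly continuous. For all
$t,s$ and $\theta$, it equals
\begin{equation}\label{partial}
f_{i_1,i_2|\cdot}(t,s|\theta)=\sum_{k=1}^\infty\sigma_{i_1,i_2,k}(\theta)\,
\overline{\psi_k(t|\theta)}\,\psi_k(s|\theta),
\end{equation}
where
\[
\sigma_{i_1,i_2,k}(\theta)=-\frac{[\bPhi_k(\theta)]_{i_1,i_2}}
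{[\bPhi_k(\theta)]_{i_1,i_1}[\bPhi_k(\theta)]_{i_2,i_2}
-[\bPhi_k(\theta)]_{i_1,i_2}[\bPhi_k(\theta)]_{i_2,i_1}}.
\]
Moreover, $(i_1,i_2)\notin E$ if and only if $[\bPhi_k(\theta)]_{i_1,i_2}=0$ for all
$k\ge1$ and all $\theta\in[-\pi,\pi]$.
\end{theo}

Theorem~\ref{main} is Theorem 1 of \citet{tan2024} together with the assertion of
continuity; see Part~\ref{pf1} for the proof. For serially uncorrelated curves, it gives
the expansion of the partial covariance found by \citet{zapata2022}.

\subsection{Dynamic Weakly-Separable KL Expansion}

In this subsection only, let $\psi_k(t|\theta)$ be jointly measurable, as is needed to
define the functional filters and scores
\[
\phi_{kl}(t)=\frac1{2\pi}\int\psi_k(t|\theta)e^{-\ii l\theta}\dd\theta,\qquad
\bxi_{jk}=\sum_{l\in\Z}\int\beps_{j-l}(t)\phi_{kl}(t)\dd t.
\]
The reconstruction from $K$ components is
$\beps_j^K(t)=\sum_{k\le K}\sum_{l\in\Z}\overline{\phi_{kl}(t)}\,\bxi_{(j+l)k}$. The
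conjugate can be dropped under the usual convention that the filters are real. For any
other filters with $\sum_l\|\tilde\phi_{kl}\|^2<\infty$, define $\tilde\beps_j^K$ in the
same way, provided that its series converges in mean square.

\begin{theo}\label{kl}
Assume the conditions around \eqref{ft}, and let the $\psi_k$ be jointly measurable and
orthonormal for each $\theta$.\\
(a) If \eqref{ws} holds with these $\psi_k$, then the score series for different $k$ are
uncorrelated, and $\{\bxi_{jk};j\in\Z\}$ is weakly stationary with spectral density
$\bet_k(\theta)$. Furthermore,
\[
\E\|\beps_j-\beps_j^K\|^2=\sum_{k>K}\int\nu_k(\theta)\dd\theta
\le\E\|\beps_j-\tilde\beps_j^K\|^2,
\]
so that $\beps_j^K\to\beps_j$ in mean square as $K\to\infty$.\\
(b) If the $\psi_k(\cdot|\theta)$ form a basis for each $\theta$ and the score series for
different $k$ are uncorrelated, then $\f$ is dynamically weakly separable, possibly with
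another choice of eigenfunctions.
\end{theo}

The proof is in Part~\ref{pf2}. Theorem~\ref{kl} corresponds to Theorems 2 and 3 of
\citet{tan2024}, with two differences. Part (a) needs neither nonsingularity nor
completeness. Part (b) does not conclude that the eigen-matrices are nonsingular, although
their Theorem 2 does. That conclusion fails in general: two identical copies of a
univariate series have uncorrelated dynamic scores and singular eigen-matrices.
\citet{guo2026} give a version of the optimality inequality without separability.

\section{Discussion}\label{disc}

In this study, one iteration both identifies the residual spectrum and proves its
continuity. Separability is used to turn compositions of kernels into products of
matrices. Nonsingularity ensures that the limiting matrix projection has rank two for
every $k$ and $\theta$. Because this rank is constant, the error of the iteration is
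bounded by a polynomial in the eigen-matrix, and Dini's theorem applies without any lower
bound on the eigenvalues.

We claim no rate of convergence for the iteration, which serves here only as a method of
proof. We also do not revisit the static special case or the estimation theory in
Theorems 4--6 of \citet{tan2024}.

\appendix
\section{Proofs}\label{proofs}

\subsection{Proof of Theorem \ref{main}}\label{pf1}

Rescaling $\beps_j$ multiplies both sides of \eqref{partial} by the same constant, so
assume $\sum_g\|\C_g\|\le1$. Then $|\bet_k(\theta)|\le\|\f(\cdot,\cdot|\theta)\|\le1/(2\pi)$,
and hence $0<2\pi\bet_k(\theta)\le I$. Let $J$ be the $p\times2$ matrix whose columns are
the $i_1$th and $i_2$th unit vectors, so that $P=I-JJ^T$ projects onto the coordinates in
$B$.

\medskip\noindent\textbf{Step 1: Polynomial kernels are continuous.}
For a scalar- or matrix-valued function $q$ with $|q(\bet_k(\theta))|\le c\,\nu_k(\theta)$
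for some constant $c$, put
\[
\cK[q](t,s|\theta)=\sum_kq(\bet_k(\theta))\,\overline{\psi_k(t|\theta)}\,\psi_k(s|\theta).
\]
By \eqref{diag}, this series converges absolutely, and also in $L^2$ in either variable
when the other is fixed. Orthonormality therefore gives
\begin{equation}\label{mult}
\int\cK[q](t,u|\theta)\,\cK[q'](u,s|\theta)\dd u=\cK[qq'](t,s|\theta).
\end{equation}
Now $\cK[\bet]=\f$ is continuous, and compositions of continuous kernels are continuous.
Hence $\cK[q]$ is continuous in $(t,s,\theta)$ whenever the entries of $q$ are polynomials
in the entries of $\bet$ without constant term.

\medskip\noindent\textbf{Step 2: The residual is the limit of an iteration.}
For a finitely supported sequence $a=(a_l)$ in $L^2([0,1],\mathbb{R}^p)$, let
$Xa=\sum_l\langle a_l,P\beps_l\rangle$. Since
\[
\E(Xa)^2\le\sum_{l,m}\|\C_{l-m}\|\,\|a_l\|\,\|a_m\|\le\sum_l\|a_l\|^2,
\]
$X$ extends to a contraction from the square-summable sequences into the space
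$L^2(\Omega)$ of real square-integrable random variables. Let $\cM$ be the closure of its
range, and let $\Pi$ be the orthogonal projection onto $\cM^\perp$.

Every predictor \eqref{pred} takes its values in $\cM$. Conversely, the functions $h(t)Xa$
with $h\in L^2([0,1],\mathbb{R})$ are predictors, and they span a dense subspace of
$L^2([0,1],\cM)$. The closure of the predictors is thus $L^2([0,1],\cM)$, and so
$\varepsilon^{\rm r}_{ij}(t)=\Pi\varepsilon_{ij}(t)$.

The operator $T=XX^*$ satisfies $0\le T\le I$ and $\ker T=\cM^\perp$. Since
$(X^*Z)_m(u)=P\,\E\{Z\beps_m(u)\}$, we have
\begin{equation}\label{T}
\E\{(TZ)Z'\}=\sum_{m\in\Z}\int\E\{Z\beps_m(u)^T\}\,P\,\E\{\beps_m(u)Z'\}\dd u.
\end{equation}
The contractions $(I-T)^n$ fix $\ker T$. They tend to zero on the range of $T$, and hence
on its closure, because $\|(I-T)^nT\|\le\max_{0\le x\le1}x(1-x)^n\to0$. Therefore
$(I-T)^nZ\to\Pi Z$ for every $Z\in L^2(\Omega)$.

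\medskip\noindent\textbf{Step 3: The spectra of the iterates are polynomial kernels.}
Let $q_n(\bet)=\bet(I-2\pi P\bet)^n$. With $T$ acting on each component, we claim that
\begin{equation}\label{iter}
\E\big[\{(I-T)^n\beps_j(t)\}\,\beps_l(s)^T\big]
=\int\cK[q_n](t,s|\theta)\,e^{-\ii(j-l)\theta}\dd\theta.
\end{equation}
For $n=0$ this is \eqref{ft}. If it holds for $n$, then \eqref{T} and Parseval's identity
for the sum over $m$ give
\[
\E\big[\{T(I-T)^n\beps_j(t)\}\,\beps_l(s)^T\big]
=2\pi\iint\cK[q_n](t,u|\theta)\,P\f(u,s|\theta)\dd u\;e^{-\ii(j-l)\theta}\dd\theta.
\]
By \eqref{mult}, the inner integral is $\cK[q_nP\bet](t,s|\theta)$. Subtracting from
\eqref{iter} proves the claim for $n+1$.

\medskip\noindent\textbf{Step 4: These kernels converge uniformly.}
For a matrix with $0<2\pi\bet\le I$, put $G=I-2\pi\bet^{1/2}P\bet^{1/2}$. Then
$0\le G\le I$ and $q_n(\bet)=\bet^{1/2}G^n\bet^{1/2}$. The powers $G^n$ decrease to the
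orthogonal projection $Q$ onto $\ker(P\bet^{1/2})$, which is the two-dimensional column
space of $W=\bet^{-1/2}J$. As $Q=W(W^*W)^{-1}W^*$, the limit of $q_n$ is
\begin{equation}\label{lim}
q_\infty(\bet)=\bet^{1/2}Q\bet^{1/2}=J(J^T\bet^{-1}J)^{-1}J^T,
\qquad 0\le q_\infty(\bet)\le\bet.
\end{equation}
A non-negative definite matrix has both its operator norm and its Frobenius norm bounded
by its trace. Applying this to $G^n-Q$ and then to $q_n-q_\infty$ gives
\[
|q_n(\bet)-q_\infty(\bet)|\le r_n(\bet):=(\tr G^n-2)\tr\bet
=\big[\tr\{(I-2\pi P\bet)^n\}-2\big]\tr\bet .
\]
Here $r_n$ is a polynomial without constant term, and $r_n(\bet)\downarrow0$. The functions
\[
\cK[r_n](t,t|\theta)=\sum_kr_n(\bet_k(\theta))|\psi_k(t|\theta)|^2
\]
are thus continuous by Step 1, and they decrease to zero pointwise by \eqref{diag}. By
Dini's theorem, they tend to zero uniformly on $[0,1]\times[-\pi,\pi]$. The
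Cauchy--Schwarz inequality gives
\[
\big|\cK[q_n-q_\infty](t,s|\theta)\big|^2
\le\cK[r_n](t,t|\theta)\,\cK[r_n](s,s|\theta).
\]
Hence $\cK[q_n]\to\cK[q_\infty]$ uniformly, and $\cK[q_\infty]$ is continuous.

\medskip\noindent\textbf{Conclusion.}
Let $n\to\infty$ in \eqref{iter}. Since $\E\{(\Pi Z)Z'\}=\E\{(\Pi Z)(\Pi Z')\}$, we obtain
\[
C_{i_1,i_2|\cdot,g}(t,s)=\int\big[\cK[q_\infty](t,s|\theta)\big]_{i_1,i_2}\,
e^{-\ii g\theta}\dd\theta .
\]
Inverting the $2\times2$ matrix $J^T\bPhi_k(\theta)J$ in \eqref{lim} shows that
$[q_\infty(\bet_k(\theta))]_{i_1,i_2}=\sigma_{i_1,i_2,k}(\theta)$. This proves
\eqref{partial} and its continuity.

A continuous function of $\theta$ vanishes identically if and only if all its Fourier
coefficients vanish. So $(i_1,i_2)\notin E$ if and only if \eqref{partial} is zero for all
$t,s,\theta$. By orthonormality, this means that $\sigma_{i_1,i_2,k}(\theta)=0$ for all $k$
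and $\theta$. The denominator of $\sigma_{i_1,i_2,k}(\theta)$ is
$\det\{J^T\bPhi_k(\theta)J\}>0$, so this is equivalent to
$[\bPhi_k(\theta)]_{i_1,i_2}=0$ for all $k$ and $\theta$. \qed

\subsection{Proof of Theorem \ref{kl}}\label{pf2}

For a finite sum $v(t|\theta)=\sum_lv_l(t)e^{\ii l\theta}$ with
$v_l\in L^2([0,1],\mathbb{C})$, put $\bm S(v)=\sum_l\int\beps_{-l}(t)v_l(t)\dd t$.
Substituting \eqref{ft} gives
\begin{equation}\label{cov}
\E\,\bm S(v)\bm S(v')^*
=\iiint v(t|\theta)\,\f(t,s|\theta)\,\overline{v'(s|\theta)}\dd t\dd s\dd\theta .
\end{equation}
As $\f$ is bounded, $\bm S$ and \eqref{cov} extend by continuity to all square-integrable
$v,v'$. Since $\bxi_{jk}=\bm S(e^{-\ii j\theta}\psi_k)$, the $k$th and $k'$th score series
have cross-spectral density
\begin{equation}\label{cross}
\iint\psi_k(t|\theta)\,\f(t,s|\theta)\,\overline{\psi_{k'}(s|\theta)}\dd t\dd s .
\end{equation}

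\medskip\noindent\textbf{Part (a).}
Under \eqref{ws}, the matrix \eqref{cross} is $\bet_k(\theta)$ if $k=k'$ and zero
otherwise, which proves the statements on the scores. Also, \eqref{cov} gives
$\E|\bm S(v)|^2=\int\sum_m\nu_m|\langle\psi_m,v\rangle|^2\dd\theta$, where we suppress the
argument $\theta$.

Take square-integrable $a_k(t|\theta)$ and finite sums
$b_k(t|\theta)=\sum_{|l|\le L}b_{kl}(t)e^{\ii l\theta}$, and define
\[
\bm Y_j(t)=\sum_{k\le K}\sum_{|l|\le L}\overline{b_{kl}(t)}\,
\bm S(e^{-\ii(j+l)\theta}a_k).
\]
For $h\in L^2([0,1],\mathbb{C})$, we have $\int\beps_jh=\bm S(e^{-\ii j\theta}h)$ and
$\int\bm Y_jh=\bm S(e^{-\ii j\theta}\sum_k\langle b_k,h\rangle a_k)$. Summing the second
moments of the difference over an orthonormal basis of functions $h$ yields
\begin{equation}\label{err}
\E\|\beps_j-\bm Y_j\|^2=\int\sum_m\nu_m
\Big\|\psi_m-\sum_{k\le K}\langle a_k,\psi_m\rangle b_k\Big\|^2\dd\theta .
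\end{equation}
At each $\theta$, let $w_m$ be the squared norm of the projection of $\psi_m$ onto the span
of $b_1,\dots,b_K$. Then $0\le w_m\le1$ and $\sum_mw_m\le K$. Since $\nu_m$ is
non-increasing, the integrand in \eqref{err} is at least
$\sum_m\nu_m(1-w_m)\ge\sum_{m>K}\nu_m$. Every partial sum of $\tilde\beps_j^K$ has the form
$\bm Y_j$, so the lower bound passes to the mean-square limit.

Now take $a_k=\psi_k$, and let $b_k=\psi_k^L$ be its $L$th Fourier partial sum. The
calculation leading to \eqref{err} shows that the squared distance between the resulting
sums $\bm Y_j$ for $L$ and $L'$ is
$\int\sum_{k\le K}\nu_k\|\psi_k^L-\psi_k^{L'}\|^2\dd\theta$. As $\nu_k$ is bounded, the
series defining $\beps_j^K$ converges, and \eqref{err} tends to
$\sum_{m>K}\int\nu_m\dd\theta$. This is the tail of a convergent series by \eqref{diag}.

\medskip\noindent\textbf{Part (b).}
For almost every $\theta$, \eqref{cross} vanishes for all $k\ne k'$. The integral operators
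whose kernels are the entries of $\f(\cdot,\cdot|\theta)$ are then diagonal in one basis,
so they commute. By continuity, they commute at every $\theta$. They are compact and form a
family closed under adjoints, so they have a common orthonormal eigenbasis. This gives
\eqref{ws} in $L^2$, with $\bet_k(\theta)\ge0$ because $\f$ is non-negative definite. It
remains to order the terms by trace, discarding the zero terms if infinitely many are
nonzero. \qed

\end{document}
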